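# CODA: Exact COntrol of Density-bAsed Diffusion Targets at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Tempering, model composition and classifier-free guidance (CFG) ask for samples from $\pi\propto G\prod_j(p^j)^{\beta_j}$, where the $p^j$ are the intractable output densities of pretrained samplers. Existing correctors for these targets assume a perfect time reversal, while existing exact control methods cover only reward tilting. We determine which of these targets can be controlled exactly, and at what cost. We propose *COntrol of Density-bAsed targets* (CODA), which uses the trajectory stored by a reward-tilting method to handle all positive exponents exactly, for every sampler. With a negative exponent, as in CFG, no method with non-negative weights can do so. Given constant-factor density estimates and noising weights with second moment at most $K$, CODA returns a perfect sample in $O(K)$ expected calls, which is optimal. CFG instead needs $\Theta(K/\varepsilon)$ calls for accuracy $\varepsilon$. Under a fixed budget of $T$ calls, the optimal error is $T^{-k}$ up to logarithms, where $k=1$ for CFG, $k=2$ for heating and geometric averaging, $k=3$ for cooling by a factor below two, and $k=4$ for stronger cooling and products of experts.

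## 1 Introduction

Inference-time control changes the distribution produced by a diffusion model (Ho et al., 2020; Song et al., 2021) while its parameters stay fixed. Let $p^1,\dots,p^J$ be the output densities of $J$ samplers, and let $G\ge0$ be evaluable. The targets in common use have the form
$$
\pi(x)\propto G(x)\prod_{j=1}^Jp^j(x)^{\beta_j},\qquad\beta_j\neq0. \tag{1}
$$
Reward tilting is the case $J=1$, $\beta=1$. We call every other case *nonlinear*. Tempering has a single exponent $\beta>0$, and a product of experts has $\beta=(1,\dots,1)$ (Du et al., 2023). CFG with strength $w>1$ is motivated by $\beta=(w,1-w)$ (Ho & Salimans, 2022).

A reward tilt is a marginal of a reweighted path law. This is why TDS (Wu et al., 2023), FKD (Singhal et al., 2025) and ENCORE (Yu et al., 2026) are exact for any sampler. Nonlinear targets are handled by FKC (Skreta et al., 2025), RNE (He et al., 2026a) and CREPE (He et al., 2026b), which assume that the sampler reverses its noising process perfectly. Yu et al. show that this assumption can cause a large bias. Their remedy does not reach nonlinear targets, and their tempering experiments use a physical energy in place of the model density.

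We address these targets with CODA. The starting point is the observation behind ENCORE, that a stored trajectory is an exact draw from the time reversal. It therefore exhibits histories that noising would almost never find. We order the mass of $p^j(x)$ by how hard it is to find, and credit each piece with what it adds to the target once all easier pieces are counted. The stored trajectory supplies the hard piece, and noising only has to measure the easier ones.

We prove matching lower bounds, which give the classification in Table 1. Exactness depends only on the signs of the exponents. The rate under a fixed budget is the order of the first negative derivative of $u\mapsto\prod_ju_j^{\beta_j}$, capped at four.

**Table 1:** Optimal cost of control in the model of Section 2.3. The first matching row applies. The last column omits logarithms.

| Target | Exponents | Exact for all samplers | Expected calls for error $\varepsilon$ | Error with $T$ calls |
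|---|---|---|---|---|
| Reward tilting | $J=1$, $\beta=1$ | yes | $1$ | $0$ |
| CFG | some $\beta_j<0$ | no | $\Theta(K/\varepsilon)$ | $T^{-1}$ |
| Heating, geometric averaging | some $\beta_j\in(0,1)$ | yes | $\Theta(K)$, even for $\varepsilon=0$ | $T^{-2}$ |
| Mild cooling | some $\beta_j\in(1,2)$ | yes | $\Theta(K)$, even for $\varepsilon=0$ | $T^{-3}$ |
| Strong cooling, products | all others | yes | $\Theta(K)$, even for $\varepsilon=0$ | $T^{-4}$ |

## 2 Background

### 2.1 Samplers and Noising Paths

Sampler $j$ draws $x_N$ from a known reference and then draws $x_{n-1}\sim P^j_{n-1|n}(\cdot\mid x_n)$ for $n=N,\dots,1$. The state spaces may be discrete or continuous and may vary with $n$. Write $x=x_0$ for the output and $z=(x_1,\dots,x_N)$ for its *history*. The joint density $p^j(x,z)$ can be evaluated. The marginal $p^j(x)$, which we assume lies in $(0,\infty)$, cannot.

A *noising path* from $x$ is a draw $z\sim\widehat p^j(\cdot\mid x)$ from a known chain whose density is positive wherever $p^j(x,\cdot)$ is. It need not be the time reversal of the sampler. We write $\widehat{\mathbb E}_x$ and $\widehat{\mathbb P}_x$ for expectation and probability under this draw.

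Let $q^j>0$ be an evaluable guess for $p^j$, such as a learned energy-based density or simply the constant $1$. The noising weight and its mean are
$$
W^j(x,z):=\frac{p^j(x,z)}{\widehat p^j(z\mid x)\,q^j(x)},\qquad u_j(x):=\widehat{\mathbb E}_xW^j=\frac{p^j(x)}{q^j(x)}. \tag{2}
$$
In this notation the target is
$$
\pi(x)\propto g(x)F(u(x)),\qquad g:=G\prod_j(q^j)^{\beta_j},\qquad F(u):=\prod_ju_j^{\beta_j}. \tag{3}
$$
We have $W^j=u_je^{\delta}$, where $\delta$ is the reversal error of Yu et al. (2026) summed along the path. Using $W^\beta$ in place of $u^\beta$ therefore distorts a tempered target by the factor $\widehat{\mathbb E}_xe^{\beta\delta}$.

### 2.2 Exact Reward Tilting

Choose a label $j$ uniformly, run sampler $j$, and reweight by the evaluable function $g/q^j$. This is a reward-tilting problem, with law
$$
\nu(j,x,z):=\frac1{\mathcal Z}\,\frac{g(x)}{q^j(x)}\,p^j(x,z). \tag{4}
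$$
We assume that $\pi$ and $\nu$ are normalisable, and call a draw from $\nu$ a *tilted draw*. ENCORE keeps one partial trajectory per level, and at stationarity its level-$0$ replica is a tilted draw.

We use the following consequence of Yu et al. (2026, Theorem 3.1 and Appendix C). Append a level $-1$, reached by a step that draws an integrable weight $\Omega>0$ given the trajectory. Accept exchanges between levels $0$ and $-1$ with probability $\min\{1,\Omega_{\rm new}/\Omega_{\rm stored}\}$. Then:

- The product of the level laws is invariant, and the trajectory at level $-1$ has law proportional to $\mathbb E[\Omega\mid j,x,z]\,\nu(j,x,z)$.
- The new exchange has stationary acceptance rate $\mathbb E\min\{\Omega,\Omega'\}/\mathbb E\Omega$, where $\Omega,\Omega'$ are the weights of independent tilted draws.
- The chain is uniformly ergodic if the incremental weights at all levels are bounded above and away from zero.

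### 2.3 Cost Model

An algorithm knows $\beta$, $G$, the guesses, the references and the noising chains. It learns about the samplers through *calls*. A call either returns a tilted draw, or returns the kernels $P^j_{n-1|n}(\cdot\mid x_n)$ along a history that the algorithm chooses. A noising path with its weight thus costs one call. Charging one call per tilted draw isolates the cost of nonlinearity from the separate cost of reward tilting.

A *weighted algorithm* makes finitely many calls almost surely and returns $(X,\Omega)$ with $\Omega\ge0$. It is *exact* if $0<\mathbb E\Omega<\infty$ and $\mathbb E[\Omega\varphi(X)]=\mathbb E[\Omega]\,\pi(\varphi)$ for all bounded $\varphi$. This covers importance sampling and sequential Monte Carlo with unbiased weights. It also covers any trajectory ladder with evaluable weights, by multiplying them along one downward pass.

Our cost bounds use two assumptions, with known constants $\kappa,K\ge2$.

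- **(A1)** $\kappa^{-1}\le u_j(x)\le\kappa$ for all $j$ and $x$.
- **(A2)** $\widehat{\mathbb E}_x[(W^j)^2]\le K$ for all $j$ and $x$.

The left side of (A2) equals $u_j^2(1+\chi^2)$, where $\chi^2$ is the divergence of the true time reversal from the noising law.

Let $T(\varepsilon)$ be the least number of calls with which one algorithm can sample within total variation $\varepsilon$ of $\pi$ on every instance satisfying (A1)–(A2). Define $\overline T(\varepsilon)$ in the same way using the expected number of calls. Constants $c,C>0$ depend only on $\beta$ and $\kappa$ unless stated otherwise, and $|\cdot|$ denotes the $\ell^1$ norm of a vector.

## 3 Methods

### 3.1 Crediting Mass to the Stored Trajectory

Fix $x$ and suppress it from the notation. For $t>0$ put
$$
S_j(t):=\widehat{\mathbb P}_x(W^j>t),\qquad\mu_j(t):=\widehat{\mathbb E}_x\min\{W^j,t\}=\int_0^tS_j. \tag{5}
$$
The vector $\mu(t)$ has positive entries and increases from $0$ to $\mu(\infty)=u$. It is the part of the density that can be measured with about $t$ noising paths.

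To measure it, run a Poisson clock of rate $t$. At each ring, draw a noising path for sampler $i$ and retain the ring with probability $\min\{1,W^i/t\}$. We call this a *$t$-clock*. Its retained rings form a Poisson process of rate exactly $\mu_i(t)$.

Given a tilted draw $(j,X,Z)$, draw its *height* $H$ uniformly from $(0,W^j(X,Z))$. This is the only use of the stored history.

**Lemma 3.1.** *The triple $(j,X,H)$ has density $\mathcal Z^{-1}g(x)S_j(t)$. For $0<s<s'\le\infty$,*
$$
\sum_j\int_s^{s'}\partial_jF(\mu(t))\,S_j(t)\,dt=F(\mu(s'))-F(\mu(s)). \tag{6}
$$

A draw of height $H$ should therefore receive weight $\partial_jF(\mu(H))$. This involves only truncated noising weights, and the stored trajectory chooses the truncation.

### 3.2 Exact Control

Suppose that every $\beta_i>0$, and fix an integer $b>2\max_i\beta_i$. Given $(j,X,H)$, run an independent $H$-clock for each sampler $i$, and let $A_i$ be the time of its $b$-th retained ring. The *CODA weight* is
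$$
\Omega:=\beta_j\prod_{i=1}^J\frac{\Gamma(b)}{\Gamma(b-\gamma_i)}\,A_i^{-\gamma_i},\qquad\gamma_i:=\beta_i-\mathbf 1_{i=j}. \tag{7}
$$
Sequential control multiplies its terminal weights by $\Omega$. Parallel control adds one level, as in Section 2.2.

**Theorem 3.2.**

*(a) If every $\beta_j>0$, then $(X,\Omega)$ is exact for all samplers, noising chains and guesses. In ENCORE, the output at the added level has stationary law $\pi$.*

*(b) If moreover (A1) holds, the added exchange has acceptance rate at least $c$, whatever the reversal error. Under (A1)–(A2), the weight of a tilted draw uses at most $CK$ noising paths on average.*

*(c) If some $\beta_j<0$, no weighted algorithm is exact for all samplers, even among those satisfying (A1).*

The proofs of Lemma 3.1 and Theorem 3.2 are in Appendix A. For tempering they show more: $\Omega$ is the ideal weight $u(X)^{\beta-1}$ times a factor that is independent of $X$ and has the same law for every sampler. Reversal error then affects only the time needed to compute the weight.

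### 3.3 The Cost of a Perfect Sample

Under (A1)–(A2), the weight can be replaced by an accept–reject step. Lemma B.1 shows how to toss the required coins without knowing $\mu$. Here $D$ is a large constant depending on $\beta$ and $\kappa$.

> **Algorithm 1: Perfect CODA sampler** (all $\beta_j>0$)
>
> Set $s=2\kappa K$. Repeat until acceptance:
>
> 1. Make a tilted draw and draw its height, giving $(j,X,H)$.
> 2. If $H\le s$, accept $X$ with probability $F(\mu(s))/(D|\mu(s)|)$.
> 3. If $H>s$, accept $X$ with probability $\partial_jF(\mu(H))/D$.

**Theorem 3.3.** *Let the target be nonlinear. There is $\varepsilon_0>0$, depending only on $\beta$ and $\kappa$, such that the following hold.*

*(a) If every $\beta_j>0$, Algorithm 1 returns a sample with law exactly $\pi$, using on average at most $C$ tilted draws and $CK$ noising paths. This is optimal: $cK\le\overline T(\varepsilon)\le CK$ for $0\le\varepsilon\le\varepsilon_0$.*

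*(b) If some $\beta_j<0$, then $cK/\varepsilon\le\overline T(\varepsilon)\le CK/\varepsilon$ for $0<\varepsilon\le\varepsilon_0$, and $\overline T(0)=\infty$.*

Appendices B and C contain the upper and lower bounds. In case (a), the added ENCORE level can also be given weights bounded above and away from zero (Appendix B.2), so the uniform ergodicity theorem of Yu et al. extends to tempering and composition. In case (b), no chain whose initialisation and iterations have bounded expected cost converges to $\pi$ at a geometric rate that is uniform over (A1)–(A2).

### 3.4 Fixed Budgets

Algorithm 1 occasionally meets a very large height, which a fixed budget cannot accommodate. Define
$$
k:=\min_jk(\beta_j),\qquad k(\beta):=\begin{cases}1,&\beta<0,\\2,&0<\beta<1,\\3,&1<\beta<2,\\4,&\beta=1\text{ or }\beta\ge2.\end{cases} \tag{8}
$$
Every partial derivative of $F$ of order less than $k$ is non-negative. If $k\le3$, some derivative of order $k$ is strictly negative.

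**Theorem 3.4.** *For every nonlinear target and $0<\varepsilon\le\varepsilon_0$,*
$$
c\,\varepsilon^{-1/k}\le T(\varepsilon)\le C\,\varepsilon^{-1/k}\log(1/\varepsilon),
$$
*where $C$ may also depend on $K$.*

The proofs are in Appendices B and C, and follow this picture. With $T$ calls, noising resolves heights up to about $T$ and leaves mass of order $1/T$. In the Taylor expansion of $F(u)$ around $\mu(T)$, the term of order $r$ has size $T^{-r}$.

A positive term can be supplied by making many tilted draws and following up the rare high ones. A negative term must be removed from outputs that would otherwise be returned, and extra draws do not help with that. Following up high draws reaches heights of about $T^2$. This leaves an error $(T^{-2})^2$ in the quadratic term and explains the cap at four.

For example, tempering a model density from $800\,$K to $600\,$K or $500\,$K has $k=3$. Tempering it to $300\,$K has $k=4$.

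### 3.5 Related Work

**Control of diffusion models.** The closest work is ENCORE (Yu et al., 2026), whose stored trajectories we use, together with RNE and CREPE (He et al., 2026a,b), which use the weights (2) for nonlinear targets. Golowich et al. (2026) bound the cost of reward tilting with approximate value functions, which is the cost we absorb into a tilted draw. Other recent work studies imperfect diffusion models (Wen et al., 2026) and imperfect verifiers (Jeon & Tao, 2026).

**Unbiased weights.** For positive integer exponents, independent noising paths already give an exact pseudo-marginal weight (Andrieu & Roberts, 2009), although its variance grows with the reversal error. Jacob & Thiery (2015) prove that a function of a mean must be increasing if it is to have a non-negative unbiased estimator from unbounded non-negative i.i.d. inputs. Theorem 3.2(c) adapts their rare-perturbation argument to algorithms that can run and inspect the sampler and may change the normalising constant. Signed estimators (Lyne et al., 2015; Chopin et al., 2024) estimate expectations rather than produce samples, so our lower bounds do not apply to them.

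**Sampling complexity.** The standard bias bound for importance sampling is the normalised second moment of the weight divided by $T$ (Agapiou et al., 2017). Block & Polyanskiy (2023) determine the cost of approximate rejection sampling when the density ratio is evaluable. We know of no earlier optimal rates for nonlinear functions of a sampler's marginal.

**Tools.** Combining an exact latent draw with importance sampling appears in Grosse et al. (2015) and Lew et al. (2022). The law of $H$ is the equilibrium distribution of renewal theory. The Gamma arrival times in (7) follow Huber (2017), and our coins use Nacu & Peres (2005). The lower bounds combine hypercube averaging (Assouad, 1983) with the polynomial expansion of decision trees (see Buhrman & de Wolf, 2002).

## 4 Limitations and Future Work

Our costs count tilted draws, which may themselves be expensive, and our targets are defined by the samplers rather than by their training data. We report no experiments.

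The constant $K$ can be exponentially large in high dimension, and Theorem 3.3 shows that this cost cannot be avoided without further structure. The upper bounds use only i.i.d. copies of a weight and one size-biased copy. Where particle filtering along the noising direction is effective, a particle filter and its conditional version (Andrieu et al., 2010) can supply both with a smaller $K$.

The quantitative lower bounds use masked diffusion samplers. Whether Gaussian kernels with smooth drifts allow better rates remains open, as does the necessity of the logarithm in Theorem 3.4.

## A Exact Control: Derivations and Proofs

### A.1 Proof of Lemma 3.1

By (2) and (4), $\nu(j,x,z)=\mathcal Z^{-1}g(x)W^j(x,z)\widehat p^j(z\mid x)$. The height has conditional density $1/W^j$ on $(0,W^j)$, so $(j,X,Z,H)$ has density
$$
\mathcal Z^{-1}g(x)\,\widehat p^j(z\mid x)\,\mathbf 1\{0<t<W^j(x,z)\}.
$$
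Integrating out $z$ gives the first claim.

Each $\mu_j$ is positive and Lipschitz on $(0,\infty)$, with derivative $S_j$ almost everywhere. Equation (6) is then the chain rule, and the case $s'=\infty$ follows by taking a limit. ∎

### A.2 Proof of Theorem 3.2(a) and (b)

*Exactness.* Given the tilted draw and its height, the variables $\mu_i(H)A_i$ are independent Gamma$(b,1)$. Each is obtained after finitely many rings because $\mu_i(H)>0$. A Gamma$(b,1)$ variable has moment of order $-\gamma$ equal to $\Gamma(b-\gamma)/\Gamma(b)$ for $\gamma<b$. Hence
$$
\Omega=\partial_jF(\mu(H))\,\Xi, \tag{9}
$$
where, given $j$, the factor $\Xi$ is independent of $(X,Z,H)$ and has mean one. Its law depends only on $(\beta,b,j)$, and its variance is finite because $b>2\gamma_i$ for all $i$.

All exponents are positive, so the integrands in (6) are non-negative and $F(\mu(s))\to0$ as $s\to0$. By Lemma 3.1,
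$$
\mathbb E[\Omega\varphi(X)]=\frac1{\mathcal Z}\int\varphi\,g\sum_j\int_0^\infty\partial_jF(\mu(t))S_j(t)\,dt\,dx=\frac1{\mathcal Z}\int\varphi\,g\,F(u)\,dx .
$$
Together with Section 2.2, this proves (a).

*Acceptance rate.* For definiteness, take the least admissible $b$. Given $(j,X)$, the height has the continuous distribution function $\mu_j/u_j$. Thus $U:=\mu_j(H)/u_j$ is uniform on $(0,1)$ and independent of $(j,X)$. Using $\mu_i(H)\le u_i$ for $i\ne j$ in (9),
$$
\Omega\le\frac{F(u)}{u_j}\,\beta_jU^{\beta_j-1}\,\Xi,
$$
with equality when $J=1$.

Under (A1), $\mathbb E\Omega=\int gF(u)\big/\int g|u|\ge c$. Choose $a\in(0,1]$ with $(1+a)(1-\beta_j)<1$ for every $j$. Then $\bar\Omega:=\Omega/\mathbb E\Omega$ satisfies $\mathbb E\bar\Omega^{1+a}\le C$. By Hölder's inequality,
$$
\tfrac12\le\mathbb E\big[\bar\Omega;\ \bar\Omega>\tfrac12\big]\le C\,\mathbb P\big(\bar\Omega>\tfrac12\big)^{a/(1+a)}.
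$$
It follows that $\mathbb E\min\{\bar\Omega,\bar\Omega'\}\ge\frac12\mathbb P(\bar\Omega>\frac12)^2\ge c$.

*Cost.* A $t$-clock for sampler $i$ needs $bt/\mu_i(t)$ paths on average to retain $b$ rings. Since $\min\{w,t\}\ge tw/(t+w)$, Jensen's inequality under the size-biased law of $W^i$ gives
$$
\frac{\mu_i(t)}t\ge\widehat{\mathbb E}_x\frac{W^i}{t+W^i}\ge\frac{u_i}{t+K/u_i}.
$$
So $t/\mu_i(t)\le\kappa t+\kappa^2K$. Finally,
$$
\mathbb E[H\mid j,X]=\frac{\widehat{\mathbb E}_X[(W^j)^2]}{2u_j}\le\frac{\kappa K}2. \tag{10}
$$
The expected number of paths is therefore at most $\frac32Jb\kappa^2K$. ∎

### A.3 Proof of Theorem 3.2(c)

Suppose that $\beta_1<0$ and that an exact algorithm exists. Put $\rho:=2^{\beta_1}<1$. In this proof $|A|$ is the Lebesgue measure of a set $A$.

*Step 1: the samplers.* Take $N=1$, both state spaces $[0,1]$, and uniform references, noising laws and kernels. Let $q^j\equiv1$ and $G=\mathbf 1_{[0,1/2]}$. Tilted draws can be simulated by rejection, so we may assume that every call queries the kernels at one point $z$.

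A *perturbation* is a pair of sets $A\subset[0,\frac12]$ and $B\subset[0,1]$ with $|B|=4|A|>0$. For $z\in B$, it replaces the kernel of sampler 1 by the probability density
$$
P^1(x\mid z)=1+\frac{\mathbf 1_A(x)}{4|A|}-\tfrac12\mathbf 1_{(1/2,1]}(x).
$$
This doubles $p^1$ on $A$ and leaves it unchanged elsewhere in $[0,\frac12]$.

We construct perturbations $(A_l,B_l)$, $l\ge1$, with the $A_l$ disjoint, the $B_l$ disjoint and $|B_l|\le2^{-l-1}$. Let $\theta_l$, for $0\le l\le\infty$, be the instance with the first $l$ perturbations. All these instances satisfy (A1).

By exactness, the measure $\mathbb E_{\theta_l}[\Omega;X\in dx]$ has some constant density $c_l\in(0,\infty)$ on the unperturbed part of $[0,\frac12]$, and density $\rho c_l$ on the perturbed part. The unperturbed part has measure at least $3/8$.

*Step 2: the next perturbation.* Let $\epsilon_l:=(1-\sqrt\rho)2^{-l}/8$. Divide the complement of $B_1\cup\dots\cup B_{l-1}$ into $M\ge2^{l+1}$ sets of equal measure. A run with $Q$ queries touches a uniformly chosen one with probability at most $\min\{1,Q/M\}$. By dominated convergence, for large $M$ one of these sets, $B_l$, satisfies
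$$
\mathbb E_{\theta_i}[\Omega;\ B_l\text{ is touched}]\le\epsilon_lc_i\qquad\text{for all }i<l. \tag{11}
$$
The unperturbed part of $[0,\frac12]$ contains at least $1/|B_l|$ disjoint sets of measure $|B_l|/4$. One of them, $A_l$, therefore satisfies
$$
\mathbb E_{\theta_{l-1}}[\Omega;\ X\in A_l,\ B_l\text{ is touched}]\le4\epsilon_lc_{l-1}|A_l|\le(1-\sqrt\rho)\,c_{l-1}|A_l|.
$$

*Step 3: the constants diverge.* Runs that avoid $B_l$ are identical under $\theta_{l-1}$ and $\theta_l$. Since $\Omega\ge0$, we obtain $\rho c_l|A_l|\ge\sqrt\rho\,c_{l-1}|A_l|$, and so $c_l\to\infty$.

Likewise, runs that avoid every $B_l$ with $l>i$ are identical under $\theta_i$ and $\theta_\infty$. By (11),
$$
\mathbb E_{\theta_\infty}\Omega\ge\tfrac38c_i-\sum_{l>i}\epsilon_lc_i\ge\tfrac14c_i\qquad\text{for every }i.
$$
Thus $\mathbb E_{\theta_\infty}\Omega=\infty$, a contradiction. ∎

## B Upper Bounds

Assume (A1)–(A2), and write $e(t):=u-\mu(t)$ for the unresolved mass. Then
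$$
0\le e_j(t)=\widehat{\mathbb E}_x(W^j-t)_+\le K/t. \tag{12}
$$
For $t\ge2\kappa K$ it follows that $\mu_j(t)\ge u_j/2$ and $\mu(t)\in[1/(2\kappa),\kappa]^J$.

### B.1 Coins

We use the following result of Nacu & Peres (2005, Theorem 2, with its uniformity on closed sets). Let $I\subset(0,1)$ be a closed interval and let $\phi:I\to(0,1)$ be real analytic. Then independent $y$-coins can be turned into a $\phi(y)$-coin without knowing $y\in I$. The number of coins used has an exponential tail, uniformly over $I$.

**Lemma B.1.** *Let $f(m)=c_0|m|^{\alpha_0}\prod_im_i^{\alpha_i}$, with $c_0\ge0$ and real exponents. For all sufficiently large $D$ and all $t\ge2\kappa K$, a coin of probability $f(\mu(t))/D$ can be tossed using $Y$ noising paths, where $\mathbb P(Y>yt)\le Ce^{-cy}$. The constants and the threshold for $D$ depend only on $f$ and $\kappa$.*

*Proof.* A $t$-clock for sampler $i$ retains no ring in unit time with probability $e^{-\mu_i(t)}$. Call this a basic coin. It uses a Poisson$(t)$ number of paths. The product of $J$ basic coins, one per sampler, has probability $e^{-|\mu(t)|}$.

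These probabilities lie in fixed closed subintervals of $(0,1)$. For each factor of $f$, apply the result above to $\phi(y)=c'(-\log y)^\alpha$ with $c'$ small. Multiply the resulting independent coins, and thin by a coin of known probability to obtain the constant $c_0/D$.

The total number of basic coins has a uniform exponential tail. By a Chernoff bound, the first $n$ of them use more than $3nt$ paths with probability at most $e^{-nt}\le e^{-n}$. Combining the two tails gives the claim. ∎

### B.2 Algorithm 1

By Lemma 3.1, the density of an accepted point in one round is $g/(\mathcal ZD)$ times
$$
\frac{F(\mu(s))}{|\mu(s)|}\sum_j\int_0^sS_j+\sum_j\int_s^\infty\partial_jF(\mu(t))S_j(t)\,dt=F(u).
$$
The output therefore has law $\pi$.

Each round accepts with probability at least $c$. By Lemma B.1 and (10), it uses on average at most $C\,\mathbb E\max\{s,H\}\le CK$ noising paths. Wald's identity gives the upper bound in Theorem 3.3(a).

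To obtain bounded ENCORE weights, note that for large $D$ the conditional acceptance probability $y$ always lies in some fixed interval $[c,1-c]$. A further application of the Nacu–Peres theorem gives a coin $B$ of probability $y-c/2$. The weight $c/2+B$ has conditional mean $y$, so it is exact, and it lies in $[c/2,1+c/2]$. ∎

### B.3 The Fixed-Budget Sampler

Fix an integer $s\ge2\kappa K$, and put
$$
m:=\mu(s),\qquad s_2:=s^2,\qquad s_3:=s^{3/2}.
$$
These choices give $(s/s_r)^{r-1}=1/s$ for $r=2,3$.

An *$r$-probe* of sampler $i$ draws $s$ noising paths from $X$ and marks each independently with probability $(\min\{W^i,s_r\}-s)_+/s_r$. It succeeds if some path is marked.

> **Algorithm 2: Fixed-budget CODA sampler**
>
> Repeat until acceptance. Draw $(j,X,H)$, and draw $r$ uniformly from $\{0,\dots,k-1\}$.
>
> - **Case $r=0$.** If $H\le s$ and a $1/s$-coin lands heads, accept $X$ with probability $F(m)/(D|m|)$.
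> - **Case $r=1$.** If $H>s$ and a $1/s$-coin lands heads, accept $X$ with probability $\partial_jF(m)/D$.
> - **Case $r\ge2$.** If $H>s$, choose samplers $i_2,\dots,i_r$ independently and uniformly, and run an independent $r$-probe of each. If all succeed, accept $X$ with probability
> $$\frac{J^{r-1}}{r!\,D}\big(\mathbf 1_{H\le s_r}+r\,\mathbf 1_{H>s_r}\big)\,\partial_j\partial_{i_2}\cdots\partial_{i_r}F(m).$$
>
> If the budget runs out, return an arbitrary point.

All these derivatives have order less than $k$. They are therefore non-negative, and Lemma B.1 supplies the coins.

*Step 1: the accepted law.* Put $y^{(r)}:=\mu(s_r)-m$, so that $e(s)=y^{(r)}+e(s_r)$. A path in an $r$-probe of sampler $i$ is marked with probability $y_i^{(r)}/s_r$. The probe succeeds with probability
$$
1-\big(1-y^{(r)}_i/s_r\big)^s=:\frac s{s_r}\,\widetilde y^{(r)}_i .
$$
By (12), $y_i^{(r)}\le K/s$, and hence $y^{(r)}_i(1-K/s_r)\le\widetilde y_i^{(r)}\le y_i^{(r)}$.

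By Lemma 3.1, an accepted point in one round has density $gF_s/(\mathcal ZkDs)$, where
$$
F_s=F(m)+\mathbf 1_{k\ge2}\,\nabla F(m)\cdot e(s)+\sum_{r=2}^{k-1}\frac1{r!}\nabla^rF(m)\big[y^{(r)}+r\,e(s_r),\ \widetilde y^{(r)},\dots,\widetilde y^{(r)}\big].
$$

*Step 2: the error.* Constants in Steps 2 and 3 may depend on $K$. For $r=2,3$, replacing $\widetilde y^{(r)}$ by $y^{(r)}$ changes the $r$-th term by $O(s^{-r}s_r^{-1})=O(s^{-4})$.

After this replacement, the multilinear expression consists of those terms in the expansion of $\nabla^rF(m)[e(s),\dots,e(s)]$ that contain at most one copy of $e(s_r)$. By (12), the omitted terms are
$$
O\big(s_r^{-2}s^{-(r-2)}\big)=O(s^{-4}).
$$
So $F_s$ is the Taylor polynomial of degree $k-1$ for $F(u)$ around $m$, up to $O(s^{-4})$. The Taylor remainder is $O(s^{-k})$, and $F(u)\ge c$. Without a budget, the output is therefore within total variation $Cs^{-k}$ of $\pi$. Choose $s$ of order $\varepsilon^{-1/k}$ to make this at most $\varepsilon/3$.

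*Step 3: the budget.* The case $r=0$ alone gives acceptance probability at least $c/s$ per round. Hence $n=\lceil C_1s\log(1/\varepsilon)\rceil$ rounds all fail with probability at most $\varepsilon/3$.

By (12), a round uses noising paths with probability at most $(1+\kappa K)/s$. When it does, its cost divided by $s$ has a uniform exponential tail, by Lemma B.1. The cost $Y$ of a round thus satisfies $\mathbb Ee^{cY/s}\le1+C/s$.

By a Chernoff bound, $n$ rounds cost more than $C_2s\log(1/\varepsilon)$ with probability at most $\varepsilon/3$. Taking this as the budget proves the upper bound in Theorem 3.4.

*Step 4: negative exponents.* When $k=1$ we have $F_s=F(m)$, so the error is at most $CK/s$ with $C$ independent of $K$. Without a budget, there are $O(s)$ rounds on average, each of expected cost $O(1)$, again uniformly in $K$. Taking $s$ of order $K/\varepsilon$ proves the upper bound in Theorem 3.3(b). ∎

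## C Lower Bounds

### C.1 A Family of Masked Diffusion Samplers

For a parameter $0<h_0\le1/9$, put
$$
V:=\Big\lfloor\frac K{4h_0}\Big\rfloor,\qquad L:=3\Big\lceil\frac V{3h_0}\Big\rceil,\qquad h:=\frac VL .
$$
Then
$$
V\ge\max\{4,K/(8h_0)\},\qquad h_0/2\le h\le h_0,\qquad K/16\le hV\le K/4. \tag{13}
$$

Outputs are words $x\in\{1,\dots,V\}^L$, and $N=1$. A history is a word with one masked position, which we identify with the *line* $\ell$ of its $V$ completions. The reference is uniform on lines, and noising masks a uniformly chosen position. This is the last step of a masked diffusion.

Take $G\equiv1$ and $q^j\equiv V^{-L}$, so that
$$
W^j(x,\ell)=V\,P^j(x\mid\ell).
$$
A tilted draw is an ordinary run of a uniformly chosen sampler. Every call can therefore be replaced by a *query* for the kernels at one line. We may assume that no query is repeated.

Split the positions into three equal blocks, and fix sampler indices $j_1,j_2,j_3$, not necessarily distinct. Give each word $x$ three *switches* $a=1,2,3$. Each switch is on with probability $1/2$. It also carries a line $\ell_a(x)$, uniform among the $L/3$ lines through $x$ whose mask lies in block $a$. All these choices are independent, and we denote their collection by $\theta$.

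The word $x$ *claims* $\ell_a(x)$ if switch $a$ is on. If a line $\ell$ of block $a$ has exactly one claimant $x$, set
$$
P^{j_a}(\cdot\mid\ell)=\tfrac12\delta_x+\tfrac12\operatorname{Unif}(\ell).
$$
All other kernels are uniform on their line.

At a given word, the weight equals $(V+1)/2$ on at most three lines, and equals $1$ or $1/2$ on the others. Hence $u_j\in[\frac12,2]$ and $\widehat{\mathbb E}_x[(W^j)^2]\le1+2hV\le K$. Every $\theta$ thus satisfies (A1)–(A2).

### C.2 Finite Differences

For $R\subseteq\{1,2,3\}$, let $\theta^{x,R}$ be $\theta$ with exactly the switches in $R$ turned on at $x$. For a family $f_\theta$ of functions on words, define
$$
\Delta_S(f):=\sum_x\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,\mathbb Ef_{\theta^{x,R}}(x).
$$
Write $\partial_S:=\prod_{a\in S}\partial_{j_a}$. Each $\partial_SF$ either vanishes identically or has a strict constant sign on $(0,\infty)^J$.

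**Lemma C.1 (The target).** *For non-empty $S$ and sufficiently small $h_0$, $|\Delta_S(\pi)|\le Ch^{|S|}$. If $\partial_SF\neq0$, then $\Delta_S(\pi)$ has the sign of $\partial_SF$ and $|\Delta_S(\pi)|\ge ch^{|S|}$.*

*Proof.* Turning on switch $a$ at $x$ changes only the kernel at $\ell_a(x)$. It raises $u_{j_a}(x)$ by
$$
d_a=\frac{V-1}{2L},\qquad\frac1{2L}\qquad\text{or}\qquad0,
$$
according to whether that line has zero, one or several other claimants. These increments add, since the three lines are distinct. The alternating sum of $F(u(x))$ over $R\subseteq S$ is therefore the integral of $\partial_SF$ over a box with sides $d_a$, $a\in S$, with all arguments in $[\frac12,2]^J$.

We always have $0\le d_a\le h$. Each line has another claimant with probability at most $3h/2$. With probability at least $1/2$, therefore, $d_a\ge h/4$ for all three switches.

The normaliser $\sum_yF(u(y))$ lies between $cV^L$ and $CV^L$. If it is frozen at its value for $\theta^{x,\emptyset}$, summing over the $V^L$ words gives both bounds.

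It remains to bound the effect of freezing it. Changing the switches at $x$ alters at most three kernels, and changes the vectors $u(y)$ by at most $3h$ in total $\ell^1$ norm. The normaliser therefore changes by $O(h)$. The resulting change in $\Delta_S(\pi)$ is $O(hV^{-L})$. This is $O(h^4)$, because $V^{-L}\le2^{-1/h}$. ∎

Now fix an algorithm whose output law $\widehat\pi_\theta$ is within total variation $\varepsilon$ of $\pi_\theta$ for every $\theta$. Couple its runs on all instances by using the same internal randomness. For $R\subseteq S$, put
$$
M_{R,S}:=\sum_x\mathbb P\big(\text{the run on }\theta^{x,R}\text{ returns }x\text{ and queries }\ell_a(x)\text{ for all }a\in S\big),
$$
and let $M_S:=M_{S,S}$.

**Lemma C.2 (The algorithm).** *We have $M_\emptyset\le8$ and*
$$
\Big|\Delta_S(\pi)-\sum_{R\subseteq S}(-1)^{|S\setminus R|}M_{R,S}\Big|\le16\varepsilon. \tag{14}
$$
*If the algorithm makes at most $T$ queries and $\lambda:=3T/L$, then*
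$$
M_{R,S}\le\lambda^{|S\setminus R|}M_R. \tag{15}
$$

*Proof.* The law of $\theta^{x,R}$ is that of $\theta$ conditioned on one of eight equally likely switch patterns at $x$. This gives $M_\emptyset\le8$. It also gives
$$
|\Delta_S(\pi)-\Delta_S(\widehat\pi)|\le8\,\mathbb E\sum_x|\pi_\theta(x)-\widehat\pi_\theta(x)|\le16\varepsilon .
$$

Next fix $x$, $\theta$ and the internal randomness. Consider the sets $R\subseteq S$ whose run misses some $\ell_a(x)$ with $a\in S$. Toggling the least such $a$ leaves the run unchanged and reverses the sign $(-1)^{|S\setminus R|}$. These sets therefore cancel in pairs in $\Delta_S(\widehat\pi)$. The remaining terms form the sum in (14).

Finally, the lines $\ell_a(x)$ with $a\notin R$ are independent of each other, of the lines with $a\in R$, and of the run on $\theta^{x,R}$. Each is uniform on $L/3$ values, of which at most $T$ are queried. This proves (15). ∎

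### C.3 A Negative Derivative

**Proposition C.3.** *If $k\le3$, then $T(\varepsilon)\ge cK\varepsilon^{-1/k}$ for all sufficiently small $\varepsilon>0$. If $k=1$, the same bound holds for $\overline T(\varepsilon)$.*

*Proof.* Let $j_1=j_2=j_3$ attain the minimum in (8), and take $S=\{1,\dots,k\}$. Then $\partial_SF<0$. Set $h_0=C_0\varepsilon^{1/k}$, with $C_0$ large enough that, by Lemma C.1,
$$
\varepsilon\le h^k,\qquad\Delta_S(\pi)+16\varepsilon\le-ch^k. \tag{16}
$$

Suppose that $\lambda\le h$. For non-empty $S'\subseteq S$, Lemmas C.1 and C.2 give
$$
M_{S'}\le Ch^{|S'|}+16\varepsilon+\sum_{R\subsetneq S'}\lambda^{|S'\setminus R|}M_R .
$$
By induction on $|S'|$, we obtain $M_{S'}\le Ch^{|S'|}$.

Now apply (14) to $S$ itself, using (15) and (16):
$$
0\le M_S\le-ch^k+C\lambda h^{k-1}.
$$
Hence $\lambda\ge ch$, and this also holds trivially when $\lambda>h$. By (13),
$$
T\ge chL=cV\ge cK\varepsilon^{-1/k}.
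$$

For $k=1$, let the number $Q$ of queries be random, with mean at most $\overline T$ on every instance. The conditioning and independence arguments of Lemma C.2 give
$$
M_{\emptyset,\{1\}}\le8\sum_x\mathbb E\big[\mathbf 1_{X=x}\,3Q/L\big]\le24\,\overline T/L .
$$
By (14) and (16), $0\le M_{\{1\}}\le-ch+24\overline T/L$. Thus $\overline T\ge cV\ge cK/\varepsilon$. ∎

### C.4 A Positive Second Derivative

**Proposition C.4.** *If some second partial derivative of $F$ is strictly positive, then for all sufficiently small $\varepsilon>0$,*
$$
T(\varepsilon)\ge c\max\big\{K,\ \sqrt K\,\varepsilon^{-1/4}\big\}.
$$

*Proof.* Choose $j_1,j_2$ so that $\partial_SF>0$ for $S=\{1,2\}$, and set $h_0=C_0\sqrt\varepsilon$ with $C_0$ large. Dropping the negative terms in (14) and using Lemma C.1 gives
$$
ch^2\le M_S+8\lambda^2. \tag{17}
$$
We bound $M_S$ by showing that it is hard to find two lines claimed by the same word.

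*Step 1: reduction to incidences.* In a run on $\theta$, let $\mathcal P$ be the set of claimants of the queried lines of block 1. Let $I$ count the pairs $(x,\ell)$ such that $x\in\mathcal P\cap\ell$ and $\ell$ is a queried line of block 2.

Suppose that the run on $\theta^{x,\{1,2\}}$ queries $\ell_1(x)$ and later $\ell_2(x)$. The run on $\theta^{x,\{1\}}$ agrees with it until that later query is answered, so it too queries both lines. The line $\ell_2(x)$ is independent of this second run and of $\ell_1(x)$, and is uniform on $L/3$ values.

Summing over $x$, and paying a factor of $8$ to remove the conditioning on the switches, this order of queries contributes at most $24\,\mathbb EI/L$ to $M_S$. The opposite order is treated in the same way with the blocks exchanged.

*Step 2: counting claimants.* Reveal all claimants of each line when it is queried. This information determines the answers that the algorithm receives. Conditionally on it, different switches remain independent.

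A switch that has not been revealed as a claimant may be off, an event of prior probability $1/2$. Each word on a newly queried line therefore claims it with conditional probability at most
$$
\frac{3/(2L)}{1/2}=\frac3L .
$$
It follows that $\mathbb E|\mathcal P|\le3hT$, and hence $\mathbb EI\le3hT^2$.

*Step 3: a second bound.* Since $n\le1+\binom n2$ for every integer $n\ge0$, the count $I$ is at most $T$ plus the number of pairs in $\mathcal P$ that share a line of block 2.

The two words in such a pair are revealed by different lines of block 1. Suppose that $y$ has been revealed and that a new line $\ell'$ of block 1 is queried. At most one word of $\ell'$ can share a block-2 line with $y$, because it must agree with $y$ at the masked position of $\ell'$. The expected number of pairs is thus at most $T\cdot3hT\cdot3/L$. Altogether,
$$
M_S\le\frac{48}L\min\Big\{3hT^2,\ T+\frac{9hT^2}L\Big\}.
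$$

*Step 4: conclusion.* Insert the first bound into (17) and use $1/L\le h$. This gives
$$
T^2\ge chL=cV\ge cK/\sqrt\varepsilon .
$$
If $T\le L$, the second bound gives $ch^2\le CT/L$, so $T\ge chV\ge cK$ by (13). If $T>L$, this last conclusion is immediate. ∎

### C.5 Proofs of the Lower Bounds in Theorems 3.3 and 3.4

For $k\le3$, the lower bound in Theorem 3.4 is Proposition C.3. A nonlinear target with $k=4$ has positive exponents and either $J\ge2$ or $\beta\ge2$. Some second derivative of $F$ is then strictly positive, and Proposition C.4 applies.

The lower bound in Theorem 3.3(b) is also Proposition C.3. Letting $\varepsilon\to0$ gives $\overline T(0)=\infty$.

For Theorem 3.3(a), either some second derivative of $F$ is strictly positive, or $J=1$ and $0<\beta<1$. Proposition C.4 in the first case, and Proposition C.3 in the second, gives $T(2\varepsilon_0)\ge cK$ for a small constant $\varepsilon_0$ independent of $K$.

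Take any algorithm with error at most $\varepsilon_0$ and expected cost at most $\overline T$, and stop it before it exceeds $\overline T/\varepsilon_0$ calls. By Markov's inequality, this adds at most $\varepsilon_0$ to its error. Hence $\overline T\ge\varepsilon_0T(2\varepsilon_0)\ge cK$. ∎
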